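# Arbitrary Value Functions from $C^r$ Programs: The Exact Number of Choice Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Mangasarian-Fromovitz constraint qualification (MFCQ) and a compactness hypothesis, the value function of a parameterized program is locally Lipschitz. We show that no finite degree of smoothness of the data improves this conclusion unless the size of the program is restricted. For an integer $r\ge2$, the $C^r$ programs with $n$ choice variables and $p$ inequality constraints that satisfy the MFCQ realize every Lipschitz function on an $m$-dimensional cube if and only if $n\ge mr+2$ and $p\ge m+1$.

More generally, for integers $1\le k<r$, the least number of choice variables with which $C^r$ programs satisfying the MFCQ realize every $C^k$ function on the cube is $m(r-k+1)+1$ if $k$ is even, and $m(r-k+1)+2$ if $k$ is odd. The lower bound rests on a Sard theorem for zeros of finite order. The programs attaining it have unique solutions.

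We then show that $n\le r+1$ is the exact range in which the usual bounds on the Dini derivatives must coincide almost everywhere. We also show that the strict MFCQ gives no modulus of continuity for the derivative of the value function, even with $C^\infty$ jointly concave data.

## 1 Introduction

An envelope theorem turns hypotheses on the objective and the constraints of a program into properties of its value function. Morand, Reffett and Tarafdar [12], extending Gauvin and Dubeau [8], give a graded family of such theorems. Under a Mangasarian-Fromovitz condition, the value function is Lipschitz and its Dini derivatives lie between two bounds computed from the multipliers ([12], Theorems 8 and 9). With continuously differentiable, jointly concave data and the strict form of that condition, it is continuously differentiable ([12], Corollary 15).

These results use at most one derivative of the data, so one might expect smoother data to give better conclusions. We test this by asking when every function in a given class is a value function. If every Lipschitz function is one, then no theorem can assert anything about the value function alone that is not true of all Lipschitz functions.

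The closest earlier work concerns maxima without constraints. When the objective need only be continuous in the choice variable, Rockafellar [14] showed that derivatives in the parameter beyond the second make no difference to the class of maxima. For jointly smooth objectives, Yomdin [18] showed that the class does depend on the smoothness and on the number of choice variables, and Kiselman [10] studied the loss of smoothness in the convex case. We know of no earlier exact threshold for the problem considered here. A count of metric entropy suggests only the condition $n+m\ge mr/k$ for realizing all $C^k$ functions. The true threshold is of order $m(r-k+1)$, and it depends on the parity of $k$.

Section 2 fixes the setting, and Section 3 proves the threshold. The construction descends from the singular maps of Whitney [17], Kaufman [9] and Bates [2]. To obtain unique solutions we use a folded cube, in the spirit of the snowflake embeddings of Assouad [1] and of David and Toro [5].

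The lower bound is the main step. The classical Sard theorem gives it for $k=1$. For larger $k$ we partition a space of Taylor polynomials, as in the singularity theory of Thom and Boardman [3], and show that tangency to a piece of the partition produces an arc along which the data vanish to high order.

In Section 4 we return to the stability bounds and to the concave case. The published results that we use are stated in the Appendix.

## 2 Smooth programs

We consider programs of the form:

$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A:\ g(a,s)\le0,\ h(a,s)=0\}\tag{1}$$

in which $A\subset\mathbb R^n$ is open, $g$ has $p\ge0$ components and $h$ has $q\ge0$ components. Except in Section 4.2, the parameter space is $S=(0,1)^m$. The program is $C^r$ if $f,g,h$ are $C^r$ on $A\times S$. We write $A^*(s)$ for the set of optimal solutions, $L=f-\lambda g-\mu h$ for the Lagrangian, and $K(a,s)$ for the set of Karush-Kuhn-Tucker multipliers $(\lambda,\mu)$.

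Functions to be realized are defined on the closed cube $\overline S$. Such a function is $C^{j,\alpha}$ if it is $C^j$ and its derivatives of order $j$ are Hölder with exponent $\alpha$. Thus $C^{0,1}$ means Lipschitz. The letter $C$ denotes constants that may change from line to line.

### 2.1 Constraint Qualifications

Let $g_I$ denote the vector of inequality constraints active at the point under consideration.

**Definition 1** *The MFCQ holds at a feasible point if $\nabla_ah$ has full row rank there, and some $\xi\in\mathbb R^n$ satisfies $\nabla_ah\,\xi=0$ and $\nabla_ag_I\,\xi<0$. Program (1) is regular if, for every $s\in S$, the set $A^*(s)$ is nonempty and the MFCQ holds at each of its points.*

Some qualification is needed for our question to have content. Every closed set is the zero set of a $C^\infty$ function, so without one, a single equality constraint realizes any continuous $V$ with $n=1$. The MFCQ rules this out through the following inequality.

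**Lemma 2** *Suppose that the data are $C^1$ and that the MFCQ holds at a feasible point $z=(a,s)$. Then for all $z'=(a',s')$ near $z$:*

$$V(s')\ge f(z')-C\big(|g_I(z')|+|h(z')|\big).\tag{2}$$

**Proof.** Constraints that are inactive at $z$ remain so near $z$. By Theorem 11, there is a point of $D(s')$ within $C(|g_I(z')|+|h(z')|)$ of $a'$. Since $f$ is locally Lipschitz, (2) follows. ■

### 2.2 Lipschitz value functions

Program (1) is *inf-compact* if, near each parameter, there is a number $c$ for which the sets $\{a\in D(s):f(a,s)\ge c\}$ are nonempty and contained in one compact subset of $A$. This implies Clarke's Hypothesis ([12], Proposition 7).

For a regular, inf-compact $C^1$ program, $V$ is locally Lipschitz and its Dini derivatives satisfy ([8]; [12], Theorems 8 and 9):

$$\max_{a\in A^*(s)}\ \min_{K(a,s)}L_s\cdot x\ \le\ D_+V(s;x)\ \le\ D^+V(s;x)\ \le\ \max_{a\in A^*(s)}\ \max_{K(a,s)}L_s\cdot x.\tag{3}$$

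All the programs we construct are inf-compact. Our lower bounds do not use compactness.

## 3 Realization Theorems

### 3.1 A Central Result on the Number of Choice Variables

For integers $m\ge1$ and $1\le k<r$, define:

$$n^*(m,k,r)=\begin{cases}m(r-k+1)+1&\text{if $k$ is even,}\\ m(r-k+1)+2&\text{if $k$ is odd.}\end{cases}$$

**Theorem 3** *Let $m\ge1$ and $1\le k<r$ be integers.*

*(i) If $n\ge n^*(m,k,r)$, every $C^{k-1,1}$ function on $\overline S$ is, on $S$, the value function of a regular, inf-compact $C^r$ program with $n$ choice variables. The optimal solution is unique and continuous in $s$. The program has no constraints if $k$ is even, and only $m+1$ inequality constraints if $k$ is odd.*

*(ii) There is a function $W$, depending only on $m$ and $k$ and of class $C^{k,\alpha}$ for every $\alpha<1$, that is not the value function of any regular $C^r$ program with $n<n^*(m,k,r)$. This holds for any numbers of inequality and equality constraints.*

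The same threshold therefore applies to $C^{k-1,1}$, to $C^k$, and to each $C^{k,\alpha}$ with $\alpha<1$. Since $W$ does not depend on $r$, it is not the value function of any regular $C^\infty$ program.

The theorem concerns whole classes of functions. It does not describe which individual functions can be realized below the threshold. We prove it in Sections 3.2 and 3.3, after noting that in the Lipschitz case the number of constraints is also optimal.

**Corollary 4** *Let $r\ge2$ be an integer. Every Lipschitz function on $\overline S$ is, on $S$, the value function of a regular $C^r$ program with $n$ choice variables and $p$ inequality constraints if and only if $n\ge mr+2$ and $p\ge m+1$.*

**Proof.** Slack constraints can always be added. By Theorem 3 with $k=1$, it remains to show that $p\ge m+1$ is necessary.

Suppose that $V(s)=-|s-s_0|$ with $s_0\in S$, and that $p\le m$. Let $z=(a_0,s_0)$ be optimal, and consider the linear system $d(g_I,h)(z)(\dot a,\dot s)=0$.

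If $I$ is empty, it can be solved for $\dot a$ given any $\dot s$. Otherwise, the MFCQ implies that $\nabla_a(g_I,h)$ has rank at least $q+1$, so solvability imposes at most $p-1<m$ linear conditions on $\dot s$. In both cases there is a solution $\xi$ with $\dot s\ne0$.

Changing its sign if necessary, we have $df(z)\xi\ge0$. Then (2) at $z+t\xi$ gives $-t|\dot s|\ge-o(t)$ as $t\downarrow0$, which is false. ■

### 3.2 Constructing the Program

#### 3.2.1 Folding a cube

We first construct the optimal solution. It must move so fast that a rough function of the parameter becomes a smooth function of the solution.

**Proposition 5** *Let $N>m$ be integers and let $0<\theta<N/m$. There is a continuous map $\eta:[0,1]^m\to\mathbb R^N$ such that, for all $s$ and $t$:*

$$|s-t|\le C|\eta(s)-\eta(t)|^\theta.\tag{4}$$

**Proof.** Such maps can be rescaled and composed, and their exponents multiply. Since $N/m=\prod_{j=m}^{N-1}(j+1)/j$, we may assume that $N=m+1$.

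*Step 1: a planar fold.* Fix $\ell\ge2$ and let $H=2\ell-\pi$. Join the segments $\{4i\}\times[-H,H]$, $i\in\mathbb Z$, alternately at the top and at the bottom by semicircles of radius 2, to form a $C^1$ serpentine curve. Let $\beta$ be its parameterization by arclength, moving to the right and starting upward from $\beta(0)=(0,-H)$. Let $\nu$ be a continuous unit normal, and set:

$$\sigma(x,u)=\beta(x)+u\nu(x).$$

This map is a homeomorphism from $\mathbb R\times(-\frac32,\frac32)$ onto the open $\frac32$-neighborhood of the curve, which consists of rectangles and half-annuli. It is isometric on each straight part. On the turns, its principal stretching factors are $1$ and $1\pm u/2$.

Hence $\sigma$ is $\frac32$-Lipschitz on $\mathbb R\times[-1,1]$, and $\sigma^{-1}$ is locally 4-Lipschitz on the whole neighborhood. For $z,z'\in\mathbb R\times[-1,1]$ it follows that:

$$|\sigma(z)-\sigma(z')|\ge\tfrac14\min(|z-z'|,1).$$

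Indeed, if the left side is less than $\frac14$, the segment joining the two images stays in the neighborhood.

One segment and one semicircle have total length $4\ell$ and advance the curve by 4. So for $|u|\le1$ we also have $|\sigma_1(x,u)-x/\ell|\le5$ and $|\sigma_2(x,u)|\le H+3\le2\ell$.

*Step 2: folding in every direction.* Let $X=\mathbb R^m\times[-1,1]$, with points $(x,u)$. Define $\Psi_i:X\to X$ by applying $\sigma$ to the pair $(x_i,u)$ and then dividing all coordinates by $2\ell$. Let $\Psi=\Psi_m\circ\dots\circ\Psi_1$. By Step 1, $\Psi$ is $\frac12$-Lipschitz and:

$$|\Psi(z)-\Psi(z')|\ge\kappa\min(|z-z'|,1),\qquad\kappa=(8\ell)^{-m}.\tag{5}$$

Moreover, $\Psi(x,u)-(x/\Lambda,0)$ is bounded, where $\Lambda=2^m\ell^{m+1}$. Since $m\theta<m+1$, we can choose $\ell$ so large that $\Lambda\ge\kappa^{-\theta}$.

*Step 3: iteration.* Consider the continuous maps $\eta:\mathbb R^m\to X$ for which $\eta(s)-(s,0)$ is bounded. They form a complete space under the uniform distance, and $\eta\mapsto\Psi(\eta(\Lambda\,\cdot))$ is a contraction of this space. Let $\eta$ be its fixed point.

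There is $R>\sqrt m$ such that $|\eta(s)-\eta(t)|\ge1$ whenever $|s-t|\ge R$. Given distinct $s,t$ in the cube, let $j\ge1$ be the least integer with $\Lambda^j|s-t|\ge R$. Since $\eta(s)=\Psi^j(\eta(\Lambda^js))$, inequality (5) gives $|\eta(s)-\eta(t)|\ge\kappa^j$. Therefore:

$$|s-t|<R\Lambda^{1-j}\le R\Lambda\,\kappa^{j\theta}\le R\Lambda\,|\eta(s)-\eta(t)|^\theta.\qquad■$$

#### 3.2.2 Proof of Theorem 3 (i)

**Proof.** Let $V$ be $C^{k-1,1}$, and let $T_t$ be its Taylor polynomial of degree $k-1$ at $t$. Choose $M>0$ with $|V(s)-T_t(s)|\le M|s-t|^k$ on $\overline S$.

If $k$ is even, we use the single form $Q_0(x)=M|x|^k$. If $k$ is odd, we use the forms $Q_i(x)=M(b_i\cdot x)^k$, $i=0,\dots,m$, where the $b_i$ are the vertices of a simplex containing the unit ball. In both cases $\max_iQ_i(x)\ge M|x|^k$. The polynomials $P_{t,i}(s)=T_t(s)-Q_i(s-t)$ therefore satisfy:

$$P_{t,i}(t)=V(t),\qquad\min_iP_{t,i}(s)\le V(s)\qquad(s,t\in\overline S).\tag{6}$$

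The part of degree $k$ of $P_{t,i}$ does not depend on $t$. So $P_{t,i}-P_{t',i}$ has degree at most $k-1$, and Taylor's theorem gives:

$$|\partial^\alpha(P_{t,i}-P_{t',i})(t)|\le C|t-t'|^{k-|\alpha|}\qquad(|\alpha|\le k-1).\tag{7}$$

Let $N=n$ if $k$ is even and $N=n-1$ if $k$ is odd, so that $N\ge m(r-k+1)+1$. Put $\varepsilon=1/(2m)$ and $\theta=r-k+1+\varepsilon<N/m$. Take $\eta$ from Proposition 5, and let $\Gamma$ be the compact set of points $z_t=(\eta(t),t)$, $t\in\overline S$.

For $j\le k-1$ we have $\theta(k-j)\ge\theta+k-j-1=r+\varepsilon-j$. By (4), the right side of (7) is thus at most $C|z_t-z_{t'}|^{r+\varepsilon-|\alpha|}$.

Regard $P_{t,i}$ as a polynomial in $(y,s)\in\mathbb R^N\times\mathbb R^m$ that does not depend on $y$. All derivatives of $P_{t,i}-P_{t',i}$ not covered by (7) vanish. Theorem 12 then gives $C^r$ functions $\phi_i$ such that, for all $y$, $s$ and $t$:

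$$|\phi_i(y,s)-P_{t,i}(s)|\le C|(y,s)-z_t|^{r+\varepsilon}.\tag{8}$$

Let $d$ be the distance to $\Gamma$, and let $\tilde d$ be the regularized distance of Theorem 12. Off $\Gamma$, the derivatives of order $j$ of $\tilde d^{\,r+\varepsilon}$ are $O(d^{\,r+\varepsilon-j})$. This function is therefore $C^r$, and it vanishes on $\Gamma$ together with its derivatives.

Set $\psi_i=\phi_i-C'\tilde d^{\,r+\varepsilon}$. Apply (6) and (8) with $z_t$ a point of $\Gamma$ nearest to $(y,s)$. For $C'$ large, we obtain for all $y$ and all $s\in\overline S$:

$$\psi_i(\eta(s),s)=V(s),\qquad\min_i\psi_i(y,s)\le V(s)-d(y,s)^{r+\varepsilon}.\tag{9}$$

If $k$ is even, the program is $\max_y\psi_0(y,s)$. If $k$ is odd, it is:

$$\max_{(y,w)}\ w\quad\text{subject to}\quad w-\psi_i(y,s)\le0,\qquad i=0,\dots,m.\tag{10}$$

Lowering $w$ strictly relaxes every constraint of (10), so the MFCQ holds at every feasible point.

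By (9), the value is $V(s)$ in both cases, and it is attained only at $y=\eta(s)$. Also by (9), the feasible points with objective at least $\min_{\overline S}V$ lie in a bounded set independent of $s$. This gives inf-compactness. ■

### 3.3 The Lower Bound

#### 3.3.1 A Sard theorem for zeros of finite order

In this subsection $F$ is a $C^r$ map from an open subset of $\mathbb R^N\times\mathbb R^m$ to a Euclidean space, and $1\le k\le r$. We write $\pi(y,s)=s$.

**Definition 6** *A zero $z$ of $F$ is $k$-rigid if there is no $C^r$ arc $\gamma$, defined for $t$ near $0$, such that:*

$$\gamma(0)=z,\qquad\pi(\gamma'(0))\ne0,\qquad F(\gamma(t))=o(|t|^k).$$

Let $\mathcal J$ be the space of polynomial maps of degree at most $k-1$ on $\mathbb R^{N+m}$, with the same target as $F$. Let $U(z)\in\mathcal J$ be the Taylor polynomial of $F(z+\cdot)$ at $0$. The map $U$ is $C^{r-k+1}$. The next lemma converts rigidity, a condition of order $k$ on $F$, into a first order condition on $U$.

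**Lemma 7** *There is a partition of $\mathcal J$ into finitely many $C^r$ submanifolds with the following property. Suppose that $F(z)=0$, and that $dU(z)\xi$ is tangent to the piece containing $U(z)$. Then there is a polynomial arc $\gamma$ with $\gamma(0)=z$, $\gamma'(0)=\xi$ and $F(\gamma(t))=o(|t|^k)$.*

**Proof.** For $c=(c_1,\dots,c_k)\in(\mathbb R^{N+m})^k$, write $\gamma_c(t)=\sum_{i=1}^kc_it^i$. Consider the algebraic sets:

$$Y_j=\{(P,c):\ P\in\mathcal J,\ P(\gamma_c(t))=O(t^j)\},\qquad j=1,\dots,k.$$

Order the coordinates as $(P,c_1,\dots,c_k)$, and take a $C^r$ cylindrical decomposition in which each $Y_j$ is a union of cells (Theorem 13). Our partition is the induced decomposition of $\mathcal J$.

Let $Q$ be the Taylor polynomial of degree $k$ of $F(z+\cdot)$. Put $P=U(z)$ and $\dot P=dU(z)\xi$. Then $Q-P$ is homogeneous of degree $k$, and $\dot P(\zeta)=dQ(\zeta)\xi$ for all $\zeta$.

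We choose vectors $c_i$ and $\dot c_i$ recursively, starting from $c_1=\xi$. Suppose that $c_1,\dots,c_i$ have been chosen, and that $(\dot P,\dot c_1,\dots,\dot c_{i-1})$ is tangent at $(P,c_1,\dots,c_{i-1})$ to the cell containing that point. For $i=1$ this is the hypothesis of the lemma.

The cell containing $(P,c_1,\dots,c_i)$ projects submersively onto that cell. We can therefore choose $\dot c_i$ so that $(\dot P,\dot c_1,\dots,\dot c_i)$ is tangent to it at $(P,c_1,\dots,c_i)$. If $i<k$, we then set:

$$c_{i+1}=\dot c_i/(i+1).$$

At the end, $(\dot P,\dot c)$ is tangent at $(P,c)$ to the cell containing $(P,c)$, and:

$$\gamma_c'(t)=\xi+\gamma_{\dot c}(t)+O(t^k).\tag{11}$$

We claim that $Q(\gamma_c(t))=O(t^j)$ for $j=1,\dots,k+1$. This holds for $j=1$ because $F(z)=0$.

Suppose that it holds for some $j\le k$. Then $P(\gamma_c(t))=O(t^j)$ as well, so the cell containing $(P,c)$ lies in $Y_j$. The polynomials defining $Y_j$, namely the coefficients of $1,t,\dots,t^{j-1}$, vanish on this cell. Differentiating them along $(\dot P,\dot c)$ gives:

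$$\dot P(\gamma_c(t))+dP(\gamma_c(t))\,\gamma_{\dot c}(t)=O(t^j).$$

We have $(dQ-dP)(\gamma_c(t))=O(t^{k-1})$ and $\gamma_{\dot c}(t)=O(t)$, so $dP$ may be replaced by $dQ$ in this relation. Using (11):

$$\frac{d}{dt}Q(\gamma_c(t))=dQ(\gamma_c(t))\big(\xi+\gamma_{\dot c}(t)\big)+O(t^k)=O(t^j).$$

Integration proves the claim for $j+1$. The arc $\gamma=z+\gamma_c$ has the required properties. ■

**Theorem 8** *Let $Z$ be the set of $k$-rigid zeros of the $C^r$ map $F$, where $1\le k\le r$. Then $\pi(Z)$ is countable if $N=0$, and has zero Hausdorff measure of dimension $N/(r-k+1)$ if $N\ge1$. In particular, $\pi(Z)$ is Lebesgue null whenever $N\le m(r-k+1)$.*

**Proof.** Let $\rho=r-k+1$. Cover each piece $\Sigma$ of the partition in Lemma 7 by countably many open sets $O\subset\mathcal J$, in each of which $\Sigma$ is the zero set of a $C^r$ submersion $\Phi$. It suffices to treat the points $z\in Z$ with $U(z)\in\Sigma\cap O$, for one such $\Sigma$ and $O$.

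The map $G=\Phi\circ U$ is $C^\rho$ and vanishes at these points. If $dG(z)\xi=0$, then $dU(z)\xi$ is tangent to $\Sigma$, so Lemma 7 and rigidity imply $\pi(\xi)=0$. That is:

$$\ker dG(z)\subset\mathbb R^N\times\{0\}.$$

Choose a subvector $G_B$ of $G$ whose differentials at $z$ form a basis of the row space of $dG(z)$. Then $z$ belongs to the $C^\rho$ manifold:

$$X_B=\{z':\ G_B(z')=0,\ dG_B(z')\text{ is onto}\},$$

whose tangent space at $z$ is $\ker dG(z)$. Hence $\dim X_B\le N$, and the restriction of $\pi$ to $X_B$ has zero differential at $z$.

There are finitely many choices of $B$. If $\dim X_B=0$, then $X_B$ is countable. Otherwise, by Theorem 14, the image of its points of rank zero has zero Hausdorff measure of dimension $(\dim X_B)/\rho\le N/\rho$. ■

#### 3.3.2 Proof of Theorem 3 (ii)

**Proof.** *Step 1: the function.* Let $\chi\ge0$ be $C^\infty$ and supported in $(-1,1)$, with $\chi(0)=1$. Put $\delta_j=2^{-j}/(8j^2)$ and:

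$$v(x)=\sum_{j\ge1}j\,2^{-j(k+1)}\sum_{i\in\mathbb Z}\chi\Big(\frac{x-i2^{-j}}{\delta_j}\Big),\qquad W(s)=-\sum_{l=1}^mv(s_l).$$

The $j$-th term of $v$ has $C^{k,\alpha}$ norm at most $Cj2^{-j(k+1)}\delta_j^{-k-\alpha}$. These norms are summable for every $\alpha<1$, so $W$ has the stated regularity.

The subset of $[0,1]$ on which $v>0$ has measure at most $\sum_j2^{j+1}\delta_j<\frac12$. Thus $W\le0$, and $E=\{s\in S:W(s)=0\}$ has positive measure.

Let $s(t)$ be a $C^1$ arc with $s(0)\in E$ and $s'(0)\ne0$. For all large $j$, one of its coordinates equals a multiple of $2^{-j}$ at some time $0<t_j\le C2^{-j}$. Then $W(s(t_j))\le-j2^{-j(k+1)}$, so:

$$\liminf_{t\downarrow0}\frac{W(s(t))}{t^{k+1}}=-\infty.\tag{12}$$

*Step 2: optimal solutions over $E$ are rigid.* Suppose that $W$ is the value function of a regular $C^r$ program with $n<n^*(m,k,r)$. Let $z=(a,s)$ be optimal, with $s\in E$. Then $z$ is a zero of $F=(f,g_I,h)$.

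Suppose that $z$ is not $k$-rigid, and let $\gamma$ be an arc as in Definition 6. Since $F\circ\gamma$ is $C^r$ and $r\ge k+1$, we have $F(\gamma(t))=O(|t|^{k+1})$. Lemma 2 gives $W(\pi(\gamma(t)))\ge-C|t|^{k+1}$, contrary to (12). So $z$ is $k$-rigid.

*Step 3: counting dimensions.* There are finitely many active sets $I$. We show that for each of them, the corresponding parameters in $E$ form a null set. This contradicts Step 1.

Suppose first that there is an active inequality or an equality constraint. By the MFCQ, its gradient in $a$ is nonzero at $z$. The set on which this constraint vanishes with nonzero gradient in $a$ is covered by countably many $C^r$ charts with coordinates $(y,s)\in\mathbb R^{n-1}\times\mathbb R^m$. In such a chart, $z$ is still a $k$-rigid zero of $F$. For either parity of $k$ we have $n-1\le m(r-k+1)$, so Theorem 8 applies.

Suppose next that there is no such constraint. Then $F=f$, and $f\le W\le0$ near $z$.

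- If $k$ is even, then $n\le m(r-k+1)$, and Theorem 8 applies with $N=n$.
- If $k=1$, then $df(z)=0$, since $z$ is a local maximum of $f$. This contradicts rigidity, so the case does not occur.
- If $k\ge3$ is odd, then $z$ is in fact $(k-1)$-rigid. Indeed, $f(\gamma(t))=o(|t|^{k-1})$ implies $f(\gamma(t))=ct^k+o(|t|^k)$, and $c=0$ because $f\circ\gamma\le0$ on both sides of $0$. Since $n\le m(r-k+1)+1\le m(r-k+2)$, Theorem 8 applies with $k-1$ in place of $k$. ■

## 4 Applications and Extensions

### 4.1 The gap between the stability bounds

Proposition 13 of [12] closes the gap in (3) by assuming that multipliers are unique. We determine when smoothness alone closes it almost everywhere. Part (i) below is a use of the classical Sard theorem of the kind found in Spingarn and Rockafellar [15]. Part (ii) shows that its range is exact.

**Proposition 9** *Let $r\ge2$ be an integer.*

*(i) In a regular, inf-compact $C^r$ program with $n\le r+1$, the outer bounds in (3) coincide for almost every $s$ and all $x$.*

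*(ii) Let $m=1$ and $n\ge r+2$, and let $Z\subset(0,1)$ be any null set. There is a regular, inf-compact $C^r$ program with $n$ choice variables, two constraints and a unique solution, whose outer bounds in (3) equal $-|x|$ and $|x|$ at every $s$, and for which:*

$$D_+V(s;1)=-1,\qquad D^+V(s;1)=1\qquad\text{for all }s\in Z.$$

**Proof.** (i). If the bounds differ at $s$, some optimal $z=(a,s)$ has two multipliers giving different values of $L_s$. With $G=(g_I,h)$, their difference $\tau$ satisfies $\tau\nabla_aG(z)=0$ and $\tau\nabla_sG(z)\ne0$.

As in the proof of Theorem 8, $z$ lies in one of finitely many $C^r$ manifolds $X_B$, with tangent space $\ker dG(z)$ at $z$. The image of this space under $\pi$ is orthogonal to $\tau\nabla_sG(z)$, so $\pi|_{X_B}$ has rank $j\le m-1$ at $z$. Its kernel has dimension at most $n-1$, since $\nabla_aG(z)\ne0$ by the MFCQ.

If $\dim X_B=j$, then $\pi(X_B)$ is null. Otherwise, Theorem 14 shows that these parameters form a null set, because $j+(n-1)/r\le m$.

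(ii). We use a classical construction (see Zahorski [19]). Let $O_0=(0,1)$. Given $O_j$, choose an open set $O_{j+1}$ with $Z\subset O_{j+1}\subset O_j$ such that:

$$|O_{j+1}\cap(s,b)|\le2^{-j-1}(b-s)$$

for every component $(a,b)$ of $O_j$ and every $s\in[a,b)$. This is done by dividing $(a,b)$ into intervals that shrink geometrically toward $b$, and covering the part of $Z$ in each by a nearby open set of small enough measure.

Let $V$ be a primitive of the function equal to $(-1)^j$ on $O_j\setminus O_{j+1}$. It is 1-Lipschitz. For $s\in Z$, the right endpoints of the components of $O_j$ containing $s$ tend to $s$. The corresponding difference quotients are within $2^{-j}$ of $(-1)^j$, which gives the stated Dini derivatives.

Realize $V$ by program (10), with $k=1$, $M=1$, $b_0=1$ and $b_1=-1$. At the optimum both constraints are active, and (8) gives $\nabla_y\psi_i=0$ and $\partial_s\psi_i=-b_i$. The multipliers are therefore all $\lambda\ge0$ with $\lambda_0+\lambda_1=1$, and $L_s$ ranges over $[-1,1]$. ■

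Since a null set can be residual, the value function in (ii) can fail to be directionally differentiable at a topologically generic parameter.

### 4.2 Concave programs under the strict MFCQ

The strict MFCQ (SMFCQ) is the MFCQ with the inequalities that have positive multipliers treated as equalities. It is equivalent to uniqueness of the multiplier (Kyparisis [11]). Corollary 15 of [12] uses it, in place of linear independence of the active gradients, to show that a jointly concave program has a $C^1$ value function. That conclusion cannot be strengthened to any modulus of continuity for the derivative.

**Proposition 10** *Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(t)\to0$ as $t\downarrow0$. There is an inf-compact $C^\infty$ program on $S=(-\frac14,\frac14)$, with two choice variables and two inequality constraints, such that $f$ and $-g$ are jointly concave, the SMFCQ holds at every optimal solution, and:*

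$$\limsup_{s,t\to0,\ s\ne t}\frac{|V'(s)-V'(t)|}{\omega(|s-t|)}=\infty.$$

**Proof.** Take a $C^\infty$ function $\chi\ge0$, supported in $(\frac12,2)$ and equal to 1 on $[\frac78,\frac98]$, with $\sum_{j\ge1}\chi(2^js)=1$ for $0<s<\frac14$. Let $s_j=2^{-j}$, $b_j=c2^{-j^2}$ and $0<e_j\le b_j$. The functions:

$$u(s)=\sum_{j\ge1}b_j(s-s_j)\chi(2^js),\qquad e(s)=\sum_{j\ge1}e_j\chi(2^js)$$

are $C^\infty$, vanish for $s\le0$, and have $C^2$ norms $O(c)$. Also $e(s)>0$ for $s\in(0,\frac14)$. On $A=(-1,1)\times\mathbb R$, consider:

$$\max_{(y,w)}\ -w^2\quad\text{subject to}\quad s+s^2+y^2\pm\big(u(s)+e(s)y\big)-w\le0.$$

For small $c>0$, both constraints are jointly convex and $(0,\frac12)$ is always feasible. Feasible points with $w^2\le\frac14$ satisfy $y^2\le\frac34$, so the program is inf-compact.

If $s\le0$, every optimal solution has $w=0$. The multipliers are then zero, and raising $w$ relaxes both constraints, so the SMFCQ holds. If $s>0$, the gradients $(2y\pm e(s),-1)$ are linearly independent, so it holds again.

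For $s>0$ we have $V(s)=-w(s)^2$, where:

$$w(s)=s+s^2+\min_y\big(y^2+|u(s)+e(s)y|\big).$$

The minimum equals $u^2/e^2$ whenever $|u|\le e^2/2$. Let $h_j=e_j^2/(2b_j)$, which is at most $s_j/8$ for small $c$. For $j\ge3$ and $s\in[s_j,s_j+h_j]$, we get:

$$w(s)=s+s^2+b_j^2(s-s_j)^2/e_j^2.$$

On this interval $w\ge s_j$, $w'>0$, and $w'$ increases by at least $b_j$. Hence $|V'(s_j+h_j)-V'(s_j)|\ge2s_jb_j$. This bound does not depend on $e_j$, and we finish by choosing $e_j$ so small that $\omega(h_j)\le s_jb_j/j$. ■

## 5 Appendix: Mathematical Tools

### 5.1 Error bounds and extensions

**Theorem 11** (Robinson [13]; see also [4], Theorem 2.87) *If $g$ and $h$ are $C^1$ and the MFCQ holds at a feasible point, then for all $(a,s)$ near that point:*

$$\operatorname{dist}(a,D(s))\le C\big(|g(a,s)^+|+|h(a,s)|\big).$$

**Theorem 12** (Whitney extension; Stein [16], Chapter VI, Theorems 2 and 4) *Let $\Gamma$ be a compact subset of a Euclidean space, let $d$ be the distance to $\Gamma$, and let $0<\varepsilon<1$.*

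*(i) Let $P_z$, $z\in\Gamma$, be polynomials of degree at most $r$ with bounded coefficients, such that $|\partial^\alpha(P_z-P_{z'})(z)|\le C|z-z'|^{r+\varepsilon-|\alpha|}$ for $|\alpha|\le r$. Then some $C^{r,\varepsilon}$ function $\phi$ on the whole space has Taylor polynomial $P_z$ at each $z\in\Gamma$, and $|\phi(x)-P_z(x)|\le C'|x-z|^{r+\varepsilon}$ for all $x$.*

*(ii) There is a function $\tilde d$, of class $C^\infty$ off $\Gamma$, with $d/C\le\tilde d\le Cd$ and $|\partial^\alpha\tilde d|\le C_\alpha d^{1-|\alpha|}$ off $\Gamma$.*

### 5.2 Cells and critical values

A $C^r$ *cylindrical decomposition* of $\mathbb R$ is a finite partition into points and open intervals. One of $\mathbb R^{l+1}$ is obtained from one of $\mathbb R^l$ by choosing finitely many semialgebraic $C^r$ functions $\zeta_1<\dots<\zeta_j$ on each cell. The cylinder over that cell is then divided into their graphs and the bands between, above and below them.

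Cells are thus embedded $C^r$ submanifolds. Deleting the last coordinates maps each cell submersively onto a cell of the corresponding lower decomposition.

**Theorem 13** (van den Dries and Miller [6], 4.2) *Given an integer $r\ge1$ and finitely many semialgebraic subsets of $\mathbb R^l$, there is a $C^r$ cylindrical decomposition in which each of these sets is a union of cells.*

**Theorem 14** (Federer [7], 3.4.3) *Let $\rho\ge1$ and $0\le j<l$ be integers. For a $C^\rho$ map from an open subset of $\mathbb R^l$ to $\mathbb R^m$, the image of the set of points of rank at most $j$ has zero Hausdorff measure of dimension $j+(l-j)/\rho$.*

Using countably many charts, the same holds on any $l$-dimensional $C^\rho$ submanifold of a Euclidean space.
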